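\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry,parskip,algorithm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Making Gradients Small from Any History:\\ A Nearly Subgame Perfect Version of OGM-G}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grimmer, Shu and Wang gave a method for smooth convex minimization whose guarantee on the objective gap stays optimal as oracle responses arrive. They conjectured that OGM-G, the optimized method for the gradient norm, also has such a \emph{subgame perfect} version. We prove this up to a small explicit factor. Given the smoothness constant, a lower bound on the optimal value, an arbitrary history of $n$ responses and a budget of $m$ further points, we compute a number $V_m$ from $n$ convex quadratic programs. Our method guarantees a final squared gradient norm of at most $V_m$. In dimension at least $2(n+m)$, no deterministic method can guarantee less than $\frac34V_m$. The constant $\frac34$ improves to $1$ for $m=1$ and to $\frac{29}{36}-o(1)$ for large $m$. For the gradient norm normalized by an unknown initial gap, we obtain the constant $\frac38$. The lower bounds come from an adaptive adversary that keeps every past point above an infimal convolution of the cutting-plane model. We also give a method that needs no bound on the optimal value or on the distance to a minimizer. From any history and in the same dimensions, it matches every deterministic method that has such bounds, up to a factor $1+\eta$ in the squared gradient norm and $O(\eta^{-1/4})$ in the number of queries. Exact subgame perfection for $m\ge2$ is not proved.
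\end{abstract}

\section{Introduction}

We study how small the gradient of a convex function can be made with black-box first-order queries. Throughout, $f:\R^d\to\R$ is convex, has an $L$-Lipschitz gradient with $L$ known, and attains its minimum $f_\star$. Norms are Euclidean. A method is judged by
\[
\norm{\nabla f(x_N)}^2,
\]
where $x_N$ is its last point. This quantity can be observed, which makes it the usual basis for stopping rules.

The benchmark is the method OGM-G of Kim and Fessler \cite{KF21}. Define
\begin{equation}\label{eq:theta}
\theta_1=1,\qquad \theta_m=\tfrac12\Big(1+\sqrt{1+4\theta_{m-1}^2}\Big),\qquad
\tilde\theta_m=\tfrac12\Big(1+\sqrt{1+8\theta_m^2}\Big).
\end{equation}
Then OGM-G guarantees
\begin{equation}\label{eq:ogmg}
\norm{\nabla f(x_N)}^2\le \frac{2L\,(f(x_0)-f_\star)}{\tilde\theta_N^2}\sim\frac{4L\,(f(x_0)-f_\star)}{N^2}.
\end{equation}
Its coefficients and its guarantee are fixed before the first query, so it gains nothing from favorable responses.

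Grimmer, Shu and Wang \cite{GSW} proposed a stronger standard. A method is \emph{subgame perfect} if, at every stage, its guarantee is the best possible on the functions that agree with the responses so far. They constructed such a method, SPGM, for the objective gap, and conjectured that OGM-G has a subgame perfect version as well.

Two features of their argument are missing for the gradient norm. First, their lower bound extends a hard function already known to match the static guarantee \cite{D17}. We know of no function that plays this role for \eqref{eq:ogmg}. Second, SPGM always continues from the point with the best certified objective value. A small gradient, in contrast, may be easy to find near \emph{any} earlier point, where a few recorded gradients nearly cancel. A method must look for all such places, and an adversary must defend all of them at once.

Our first contribution is a formula for the best achievable guarantee after an arbitrary history, accurate to a factor $4/3$, and a method that attains it. Our second and main contribution is the lower bound that proves this accuracy.

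\subsection{The gradient game}

A \emph{history} is a list $\cH=\{(x_i,f_i,g_i)\}_{i=0}^{n-1}$ with $n\ge1$. It may come from any source, and we impose no span condition on it. For a number $\phi$, called the \emph{floor}, let $\cF(\cH,\phi)$ be the set of $L$-smooth convex functions that attain their minimum and satisfy
\[
f(x_i)=f_i,\quad \nabla f(x_i)=g_i\quad(0\le i<n),\qquad f_\star\ge\phi .
\]
We always assume that this set is nonempty. The usual initial condition $f(x_0)-f_\star\le\Delta$ corresponds to $\phi=f_0-\Delta$.

Alice, the method, chooses $m\ge1$ further points $x_n,\dots,x_N$, where $N=n+m-1$. Each may be any deterministic function of the earlier data. Bob, the oracle, returns a value and a gradient at each point, and must remain consistent with some $f\in\cF(\cH,\phi)$. The value of this subgame is
\[
\Val_m(\cH,\phi)=\inf_{\text{methods}}\ \sup_{f\in\cF(\cH,\phi)}\norm{\nabla f(x_N)}^2 .
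\]

\subsection{Approximate subgame perfection}

Associate with each record a point, a height and an affine function, which we call a \emph{cut}:
\[
y_i=x_i-\frac{g_i}{L},\qquad h_i=f_i-\frac{\norm{g_i}^2}{2L},\qquad \ell_i(y)=h_i+\ip{g_i,y-y_i}.
\]
The floor is one more cut, $\ell_\star\equiv\phi$, with slope $g_\star=0$. Put $Q_{i,j}=h_i-\ell_j(y_i)$. For $T>0$ define
\begin{equation}\label{eq:V}
V(\cH,\phi;T)=\min_{0\le i<n}\ \min_{\pi}\ \Big\{\Big\lVert\sum_j\pi_jg_j\Big\rVert^2+\frac LT\sum_j\pi_jQ_{i,j}\Big\},
\qquad V_m(\cH,\phi)=V(\cH,\phi;\theta_m^2),
\end{equation}
where $\pi$ ranges over probability vectors on $\{0,\dots,n-1,\star\}$. For each $i$, the inner problem is a convex quadratic program.

For example, suppose that in one dimension $g_0=-g_1=G>0$ and $|y_0-y_1|=D$. Then $Q_{0,1}+Q_{1,0}=2GD$, and equal weights on the two gradients give $V_m\le LGD/(2\theta_m^2)$. This holds however low the floor is, while \eqref{eq:ogmg} becomes useless as the floor drops.

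Our method, Replanned OGM-G, is Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:main}
Let $\cH$ be a history of length $n$, let $\phi\in\R$ be a floor, and let $m\ge1$.
\begin{enumerate}
\item[(a)] In every dimension, Replanned OGM-G started from $\cH$ satisfies $\norm{\nabla f(x_N)}^2\le V_m(\cH,\phi)$ for all $f\in\cF(\cH,\phi)$. This bound never increases when it is recomputed in later rounds.
\item[(b)] If $d\ge2(n+m)$, then
\[
\tfrac34\,V_m(\cH,\phi)\le\Val_m(\cH,\phi)\le V_m(\cH,\phi),
\]
with equality on the right when $m=1$. More generally, for every $m'\ge m$,
\begin{equation}\label{eq:augment}
V_{m'}(\cH,\phi)\le\Big(1+\frac{\theta_m^4}{3\theta_{m'}^4}\Big)\Val_m(\cH,\phi).
\end{equation}
\item[(c)] For every $\beta<29/36$ there is an $m_0$, depending only on $\beta$, such that $\Val_m(\cH,\phi)\ge\beta V_m(\cH,\phi)$ whenever $m\ge m_0$ and $d\ge2(n+m)$.
\end{enumerate}
\end{theorem}

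Thus, in high dimension, the guarantee on $\norm{\nabla f(x_N)}$ is within $15.5\%$ of the best deterministic one at every history, and within $11.5\%$ when many rounds remain. By \eqref{eq:augment}, if $m$ is large and the method is given $2m$ points, then it comes within $1.1\%$ of the best guarantee for $m$ points.

At the start of the game, the theorem compares OGM-G with all adaptive methods.

\begin{corollary}\label{cor:minimax}
Let $d\ge2N+2$. Consider deterministic methods that query $x_0$ and then choose $N\ge1$ further points, on functions with $f(x_0)-f_\star\le\Delta$. Replanned OGM-G guarantees $\norm{\nabla f(x_N)}^2\le 2L\Delta/\tilde\theta_N^2$. The minimax value is at least $3/4$ of this bound, and at least $(29/9-o(1))L\Delta/N^2$ as $N\to\infty$.
\end{corollary}

The game in \cite{GSW} uses a normalized payoff and gives Alice no prior bound. Its analogue for the gradient norm is the following.

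\begin{theorem}\label{thm:normalized}
Let $\cH$ be a history with $g_0\ne0$, and let $W_m(\cH)$ be defined by \eqref{eq:W}. A variant of Replanned OGM-G that uses no floor guarantees
\[
\frac{\norm{\nabla f(x_N)}^2}{L\,(f(x_0)-f_\star)}\le W_m(\cH)
\]
for every $f$ that agrees with $\cH$. This bound never increases in later rounds, and for $n=1$ it is at most $2/\tilde\theta_m^2$. If $d\ge2(n+m)$, no deterministic method guarantees less than $\frac38W_m(\cH)$.
\end{theorem}

Finally, one method competes with all floors and all distance bounds at once. For $\phi\ge-\infty$ and $R\le\infty$, let $\cF(\cH,\phi,R)$ consist of the functions in $\cF(\cH,\phi)$ with a minimizer within distance $R$ of $x_0$. Let $\Val_m(\cH,\phi,R)$ be the corresponding value.

\begin{theorem}\label{thm:universal}
There is a deterministic method, with inputs $L$, $\cH$ and $\varepsilon>0$ only, that has the following property. Suppose that
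\[
\Val_m(\cH,\phi,R)<\frac{\varepsilon^2}{1+\eta}
\]
for some $\phi$, $R$, $\eta\in(0,1]$ and $m\ge1$ with $d\ge2(n+m)$. Then, on every $f\in\cF(\cH,\phi,R)$, the method finds a point with $\norm{\nabla f(x)}\le\varepsilon$ within $25\,\eta^{-1/4}m$ queries.
\end{theorem}

These results establish the conjecture of \cite{GSW} on OGM-G only up to the stated factors. We do not determine $\Val_m$ exactly for $m\ge2$, and the lower bounds do not cover randomized methods.

\subsection{Related work}

\paragraph{Methods for Small Gradients.}
Nesterov \cite{N12} drew attention to the gradient norm as a goal in its own right. OGM-G was found through performance estimation \cite{DT14,THG17}. Potential function proofs of \eqref{eq:ogmg} appear in \cite{DW22,LPR21}. Our Lemma~\ref{lem:step} is a form of this potential argument, written so that it can start from any combination of cuts. Under a distance bound, the optimal order is reached by running an accelerated method and then OGM-G \cite{NGGD21}. We use this concatenation in Theorem~\ref{thm:universal}.

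\paragraph{Lower Bounds for the Gradient Norm.}
The order of \eqref{eq:ogmg} is optimal \cite{Nem92,CDHS21}. The bound from convex quadratics is asymptotically one eighth of \eqref{eq:ogmg}. Grimmer, Jo and Park \cite{GJP26} proved that OGM-G is exactly optimal among fixed-step methods. As discussed in \cite{Rand26}, their proof does not supply a single hard instance. It does not address methods that react to the responses. All of these results concern the start of the game.

\paragraph{Subgame Perfect Methods.}
After \cite{GSW}, Grimmer and Wang \cite{GW25} treated subgradient and proximal oracles, and Luner and Grimmer \cite{LG25} developed an adaptive variant. The paper \cite{AH26} extends SPGM to arbitrary histories and unrestricted queries. The optimality results in these works are for the objective gap, where the constructions of Drori and Taylor \cite{D17,DT22} provide a starting point.

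\paragraph{Bundle Methods and Resisting Oracles.}
For fixed $i$, the inner problem in \eqref{eq:V} is the classical dual of a proximal bundle subproblem \cite{HUL93}. It balances an aggregate subgradient against an aggregate linearization error. Theorem~\ref{thm:main} shows that this quantity, with the right proximal parameter and minimized over all centers, measures the remaining oracle complexity. Answering with fresh orthogonal directions goes back to Nemirovsky and Yudin \cite{NY83}. Guzm\'an and Nemirovski \cite{GN15} use infimal convolution to smooth hard functions. We use it differently, as an invariant whose kernel shrinks in each round.

\subsection{Outline}
Section~\ref{sec:prelim} recalls interpolation. Section~\ref{sec:upper} presents the method and proves its guarantee. Section~\ref{sec:lower} constructs the adversary and completes the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:minimax}. Section~\ref{sec:unknown} proves Theorems~\ref{thm:normalized} and~\ref{thm:universal}. Two scalar lemmas are proved in Appendix~\ref{app}.

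\section{Preliminaries}\label{sec:prelim}

Dividing $f$ by $L$ and translating, we assume from now on that $L=1$ and $x_0=0$. One scaling remains. Replacing $f$ by $\sigma^2f(\cdot/\sigma)$ multiplies distances by $\sigma$, and multiplies $V$ and $\Val$ by $\sigma^2$.

From \eqref{eq:theta} we have
\begin{equation}\label{eq:thetafacts}
\theta_m^2-\theta_m=\theta_{m-1}^2\ \ (m\ge2),\qquad
\tilde\theta_m^2-\tilde\theta_m=2\theta_m^2,\qquad
\frac{m+1}2\le\theta_m\le m,\qquad \theta_m\sim\frac m2 .
\end{equation}

The next lemma is the interpolation theorem of \cite{THG17}, with a floor added.

\begin{lemma}\label{lem:interp}
The set $\cF(\cH,\phi)$ is nonempty if and only if $Q_{i,j}\ge0$ for all $0\le i<n$ and $j\in\{0,\dots,n-1,\star\}$. In that case it contains a function that is minimized, with value $\phi$, at every point where all cuts are at most $\phi$.
\end{lemma}

\begin{proof}
For $j\ne\star$ we have $Q_{i,j}=f_i-f_j-\ip{g_j,x_i-x_j}-\frac12\norm{g_i-g_j}^2$, which is nonnegative for every $1$-smooth convex function. Also $h_i\ge f(y_i)\ge\phi$ by the descent lemma.

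Conversely, let $\ell$ be the maximum of all cuts, including the floor, and let $f(x)=\min_y\{\ell(y)+\frac12\norm{y-x}^2\}$. This Moreau envelope is convex and $1$-smooth. It has the same minimizers and minimum as $\ell$, which is polyhedral and bounded below by $\phi$. The inequalities give $\ell(y_i)=h_i$, and so $g_i=x_i-y_i\in\partial\ell(y_i)$. Hence $y_i$ is the proximal point of $x_i$, which means $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$.
\end{proof}

Applying the first inequality at a minimizer $x_\star$ gives
\begin{equation}\label{eq:star}
\ell_j(x_\star)\le f_\star\qquad(0\le j<n).
\end{equation}

\section{A strategy for the gradient game}\label{sec:upper}

\subsection{Replanned OGM-G}

A \emph{certificate} is a pair $(i,\pi)$ as in \eqref{eq:V}. Write $\bar g=\sum_j\pi_jg_j$ and $\bar\ell=\sum_j\pi_j\ell_j$. With $m$ points remaining, its value is
\[
\Gamma_m(i,\pi;\phi)=\norm{\bar g}^2+\frac{h_i-\bar\ell(y_i)}{\theta_m^2}.
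\]
Thus $V_m$ is the least value of a certificate.

\begin{algorithm}[h]
\caption{Replanned OGM-G}\label{alg:main}
Given $L$, a history $\cH$, a floor $\phi$ and a budget $m$. For $k=m,m-1,\dots,1$:
\begin{enumerate}
\item Find a certificate $(i,\pi)$ that attains $V_k(\cH,\phi)$.
\item Query $x=y_i-\frac{2\theta_k-1}{L}\sum_j\pi_jg_j$ and append the response to $\cH$.
\end{enumerate}
Output the last point queried.
\end{algorithm}

\subsection{Bounds on the final gradient}

\begin{lemma}\label{lem:step}
Let $f$ agree with $\cH$, and let $(i,\pi)$ be any certificate. Query $x_n=y_i-(2\theta_m-1)\bar g$. Let $\pi'$ have weight $1/\theta_m$ on the new record and weights $(1-1/\theta_m)\pi$ elsewhere.
\begin{enumerate}
\item[(a)] If $m\ge2$, then $\Gamma_{m-1}(n,\pi';\phi)\le\Gamma_m(i,\pi;\phi)$ for every $\phi\in\R$.
\item[(b)] If $m=1$ and $\phi\le f_\star$, then $\norm{g_n}^2\le\Gamma_1(i,\pi;\phi)$.
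\end{enumerate}
\end{lemma}

\begin{proof}
Write $\theta=\theta_m$ and $v=g_n-\bar g$. Then $y_n-y_i=-2\theta\bar g-v$ and $h_n=h_i+\ip{g_n,y_n-y_i}-Q_{i,n}$. Therefore
\[
h_n-\bar\ell(y_n)=h_i-\bar\ell(y_i)-2\theta\ip{\bar g,v}-\norm v^2-Q_{i,n}.
\]
Dividing by $\theta^2$ and completing the square gives
\begin{equation}\label{eq:identity}
\norm{\bar g+\frac v\theta}^2+\frac{h_n-\bar\ell(y_n)}{\theta^2}
=\Gamma_m(i,\pi;\phi)-\frac{Q_{i,n}}{\theta^2}\le\Gamma_m(i,\pi;\phi).
\end{equation}
If $m\ge2$, the left side equals $\Gamma_{m-1}(n,\pi';\phi)$, because $\ell_n(y_n)=h_n$ and $(1-1/\theta)/\theta_{m-1}^2=1/\theta^2$. If $m=1$, it equals $\norm{g_n}^2+\sum_j\pi_jQ_{n,j}\ge\norm{g_n}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:step}(a), each round leaves a certificate for the next round whose value is no larger. Lemma~\ref{lem:step}(b) applies in the last round.
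\end{proof}

The next lemma relates $V_m$ to the static bound \eqref{eq:ogmg}.

\begin{lemma}\label{lem:start}
Let $n=1$ and $\Delta=f_0-\phi$. The certificate with $\pi_0=1/\tilde\theta_m$ has value $2\Delta/\tilde\theta_m^2$, whatever $g_0$ is. For some $g_0$ with $\norm{g_0}^2\le2\Delta$, this certificate is optimal.
\end{lemma}

\begin{proof}
With $G=\norm{g_0}^2$ and $b=\pi_0$, the value is $b^2G+(1-b)(\Delta-G/2)/\theta_m^2$. For $b=1/\tilde\theta_m$ we have $1-b=2\theta_m^2b^2$, so the value is $2b^2\Delta$. This $b$ minimizes the convex quadratic when $G=\Delta/(2b\theta_m^2+1/2)$, and this $G$ is at most $2\Delta$.
\end{proof}

\subsection{Running costs}
Updating the inner products $\ip{g_i,g_j}$ and the numbers $Q_{i,j}$ takes $O(nd)$ operations per round. The remaining work is $n$ convex quadratic programs in $n+1$ variables, independent of $d$. With limited memory, one may minimize over any set of certificates that contains the inherited certificate $(n,\pi')$, whose cuts can be stored as one affine function. The guarantee then still never increases, but the comparison with $\Val_m$ at later histories is lost.

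\section{Dynamic lower bounds}\label{sec:lower}

Fix $\cH$, $\phi$ and $d\ge2(n+m)$. Let $E$ be the span of the points and gradients in $\cH$, and let
\[
\ell=\max\{\phi,\ell_0,\dots,\ell_{n-1}\}.
\]
Neither $E$ nor $\ell$ is updated during play. We write $\widehat\ell$ for the maximum of all cuts recorded so far, including the floor.

\subsection{Overview of the construction}

A cut is steep if its point $y_i$ lies high above some place where all cuts are low. Bob keeps a shifted copy $E+s$ of the original subspace, on which no cut exceeds the original model $\ell$. He also keeps every pair $(y_i,h_i)$ above an envelope
\[
y\ \longmapsto\ \min_{u\in E}\{\ell(u)+q(y-u-s)\},
\]
where the kernel $q$ is positive and satisfies $q(v)\ge\gamma\norm v$. Together these conditions force $\norm{g_i}\ge\gamma$. Each point uses its own minimizer $u$, which is how Bob defends all points at once.

Bob answers with a cut that lies below all recorded pairs, and tilts it in a fresh direction. He then moves $s$ in that direction until the new cut is low on $E+s$. This moves $E+s$ away from every old point, so the kernel must shrink. A quadratic kernel can pay for the \emph{new} point at exactly the rate of OGM-G. It cannot pay for distant \emph{old} points, because it becomes steeper as it shrinks. We therefore replace its tail by a hyperbola of slope $\gamma<1$. This replacement is the source of the factor $\gamma^2=3/4$.

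\subsection{Construction}

We define the kernel through its conjugate. Let
\[
\rho(z)=\begin{cases}2z,&0\le z\le\frac12,\\ 1,&\frac12\le z\le1,\\ z(2-z),&1\le z\le\frac32.\end{cases}
\]
Fix $c\in\{1,\frac23\}$. Define $\gamma>0$ and a continuous decreasing bijection $w:[0,\gamma^2]\to[0,1]$ by
\begin{equation}\label{eq:w}
\gamma^2=c\int_0^{1/c}\rho(z)\,dz,\qquad \gamma^2-r=c\int_0^{w(r)/c}\rho(z)\,dz .
\end{equation}
For $c=1$ this gives
\begin{equation}\label{eq:wone}
\gamma^2=\tfrac34,\qquad w(r)=\begin{cases}1-r,&0\le r\le\frac12,\\ \sqrt{3/4-r},&\frac12\le r\le\frac34.\end{cases}
\end{equation}
The choice $c=\frac23$ gives $\gamma^2=\frac{29}{36}$. It is needed only for Theorem~\ref{thm:main}(c).

\begin{lemma}\label{lem:profile}
We have $\gamma^2-r\le w(r)\le1-r$. The function $w(r)^2+cr$ is nonincreasing. The function $p\mapsto w(\norm p^2)$ is strictly concave on the ball $\norm p\le\gamma$.
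\end{lemma}

For $\tau>0$ and $s\in E^\perp$, define
\[
q_\tau(v)=\max_{\norm p\le\gamma}\big\{\ip{p,v}+\tau w(\norm p^2)\big\},\qquad
P_{\tau,s}(y)=\min_{u\in E}\{\ell(u)+q_\tau(y-u-s)\}.
\]
The kernel is convex and is a nondecreasing function of $\norm v$. It satisfies $q_\tau(v)\ge\max\{\gamma\norm v,\tau\}$. Since $\ell\ge\phi$, the minimum is attained. The \emph{excess} of an affine function $A$ is
\[
\exc_s(A)=\sup_{u\in E}\{A(u+s)-\ell(u)\}.
\]

\begin{lemma}\label{lem:envelope}
The function $P_{\tau,s}$ is convex and continuously differentiable. Moreover:
\begin{enumerate}
\item[(a)] Its tangent $A$ at $y$ has a slope $p$ with $\norm p\le\gamma$ and $\exc_s(A)\le\tau w(\norm p^2)$. The slope is a nonnegative multiple of $y-u-s$ for some $u\in E$.
\item[(b)] If an affine $A$ has slope $p$ with $\norm p\le\gamma$ and $\exc_s(A)\le\tau w(\norm p^2)$, then $A\le P_{\tau,s}$.
\item[(c)] If an affine $A$ has $\exc_s(A)\le0$ and $A(y)\ge P_{\tau,s}(y)$ for some $y$, then $\norm{\nabla A}\ge\gamma$.
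\item[(d)] Let $e$ be a unit vector orthogonal to $y$, $s$ and $E$, and let $0<\tau'<\tau$. Then $P_{\tau',s}(y+\delta e)$ is nondecreasing in $\delta\ge0$. It is at most $P_{\tau,s}(y)$ when $\delta^2\le c(\tau^2-\tau'^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convexity is preserved by partial minimization. Given $y$, let $u$ attain the minimum and put $v=y-u-s$. By strict concavity, the maximizer $p$ in $q_\tau(v)$ is unique. So $q_\tau$ is differentiable at $v$ with gradient $p$, which is a nonnegative multiple of $v$. The function $\ell(u)+q_\tau(\cdot-u-s)$ lies above $P_{\tau,s}$ and touches it at $y$. Hence $p$ is the only subgradient of $P_{\tau,s}$ at $y$. A differentiable convex function is continuously differentiable.

(a) For $u'\in E$,
\[
A(u'+s)=A(u'+s+v)-\ip{p,v}\le\ell(u')+q_\tau(v)-\ip{p,v}=\ell(u')+\tau w(\norm p^2).
\]

(b) For any $y$, with $u$ and $v$ as above and $p=\nabla A$,
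\[
A(y)=A(u+s)+\ip{p,v}\le\ell(u)+\tau w(\norm p^2)+\ip{p,v}\le P_{\tau,s}(y).
\]

(c) We have $\ip{\nabla A,v}=A(y)-A(u+s)\ge q_\tau(v)\ge\max\{\gamma\norm v,\tau\}$. So $v\ne0$ and $\norm{\nabla A}\ge\gamma$.

(d) Monotonicity holds because $q_{\tau'}$ is nondecreasing in the norm. For $r+t^2\le\gamma^2$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:profile} give
\[
\tau'w(r+t^2)+t\delta\le\sqrt{\tau'^2+\delta^2/c}\ \sqrt{w(r+t^2)^2+ct^2}\le\tau w(r).
\]
Write the maximizer in $q_{\tau'}(v+\delta e)$ as $p+te$ with $p\perp e$, and take $r=\norm p^2$. This shows $q_{\tau'}(v+\delta e)\le q_\tau(v)$ for all $v\perp e$.
\end{proof}

It remains to choose the tilt $a$ and the displacement $\delta$. For $\tau>\tau'>0$ and $r\in[0,\gamma^2)$, set
\begin{equation}\label{eq:adelta}
\delta(r)=\sqrt{\min\{w(r),c\}\,(\tau^2-\tau'^2)},\qquad a(r)=\frac{\tau w(r)}{\delta(r)}.
\end{equation}
Both extend continuously by zero to $r=\gamma^2$. Call the pair $(\tau,\tau')$ \emph{valid} if $a(r)\le\delta(r)$ and
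\begin{equation}\label{eq:valid}
\tau'w(r+t^2)\le\big(a(r)-t\big)\big(\delta(r)-a(r)\big)
\end{equation}
for all $r,t\ge0$ with $r+t^2\le\gamma^2$.

\begin{lemma}\label{lem:valid}
If $c=1$, then $(\theta_k^2,\theta_{k-1}^2)$ is valid for every $k\ge2$. If $c=\frac23$ and $K>1$, then $(K\theta_k^2,K\theta_{k-1}^2)$ is valid for all sufficiently large $k$.
\end{lemma}

We say that the current records are \emph{$(\tau,s)$-protected} if
\begin{enumerate}
\item[(I1)] $h_i\ge\widehat\ell(y_i)$ for every record $i$;
\item[(I2)] $h_i\ge P_{\tau,s}(y_i)$ for every record $i$;
\item[(I3)] $\exc_s(\ell_j)\le0$ for every cut $j$, including the floor.
\end{enumerate}
Condition (I1) is the interpolation condition of Lemma~\ref{lem:interp}. By Lemma~\ref{lem:envelope}(c), conditions (I2) and (I3) imply that every recorded gradient has norm at least $\gamma$.

When Alice queries $x$, let $U$ be the span of $E$, all queries including $x$, and all fresh directions used earlier. Its dimension is at most $2(n+m)-2$. Bob chooses a unit vector $e\perp U$ as the next fresh direction. The responses below keep $s$ and all earlier $g_i$ and $y_i$ in $U$. We specify a response by its gradient $g$ and its height $h$. The reported function value is $h+\frac12\norm g^2$.

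\subsection{Lower bound guarantees}

\begin{proposition}\label{prop:round}
Suppose the records are $(\tau,s)$-protected and $(\tau,\tau')$ is valid. For every query $x$, Bob has a response after which the records are $(\tau',s')$-protected, where $s'-s$ is a multiple of $e$ and $\norm{s'-s}^2\le\tau^2-\tau'^2$.
\end{proposition}

\begin{proof}
Write $F=P_{\tau',s}$.

\emph{Choosing the parameters.} For $\zeta\in[0,\tau]$, let
\begin{equation}\label{eq:prox}
\bar y(\zeta)=\argmin_{y\in U}\Big\{\max\{\widehat\ell(y),F(y+\zeta e)\}+\tfrac12\norm{y-x}^2\Big\}.
\end{equation}
The objective is strongly convex in $y$ and uniformly Lipschitz in $\zeta$, so $\bar y(\zeta)$ is continuous. By Lemma~\ref{lem:envelope}(a),
\[
\nabla F(\bar y(\zeta)+\zeta e)=p+te,\qquad p\in U,\quad t\ge0,\quad \norm p^2+t^2\le\gamma^2 .
\]
The number $r=\norm p^2$ is continuous in $\zeta$. So $\zeta\mapsto\delta(r)-a(r)$ is a continuous map of $[0,\tau]$ into itself, and it has a fixed point. Fix such a $\zeta$, and write $\bar y,p,t,r,a,\delta$ for the corresponding quantities. Thus $\zeta=\delta-a$.

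Define $A_1(y)=F(\bar y+\zeta e)+\ip{p,y-\bar y}$. On $U$, which contains $E+s$, this is the tangent of $F$ at $\bar y+\zeta e$ plus the constant $t\zeta$. Lemma~\ref{lem:envelope}(a) and \eqref{eq:valid} give
\[
\exc_s(A_1)\le\tau'w(r+t^2)+t\zeta\le a\zeta .
\]
Adding $a^2$ and using Lemma~\ref{lem:envelope}(b), we obtain
\begin{equation}\label{eq:raised}
\exc_s(A_1+a^2)\le a\delta=\tau w(r),\qquad A_1+a^2\le P_{\tau,s}.
\end{equation}

Put $h=\max\{\widehat\ell(\bar y),F(\bar y+\zeta e)\}$. By the optimality condition of \eqref{eq:prox}, there are $\lambda\in[0,1]$ and a convex combination $A_0$ of existing cuts such that $A=(1-\lambda)A_0+\lambda A_1$ satisfies
\[
A(\bar y)=h,\qquad \nabla A=x-\bar y .
\]

\emph{The response.} Bob returns the height $h$ and the gradient $g$, and moves $s$ to $s'$, where
\[
g=x-\bar y+\sqrt\lambda\,a\,e,\qquad s'=s-\sqrt\lambda\,\delta\,e .
\]
Note that $\lambda\delta^2\le c(\tau^2-\tau'^2)$. The new point and the new cut are
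\[
y_{\rm new}=\bar y-\sqrt\lambda\,a\,e,\qquad
\ell_{\rm new}(y)=(1-\lambda)A_0(y)+\lambda\big(A_1(y)+a^2\big)+\sqrt\lambda\,a\ip{e,y}.
\]

\emph{Condition (I1).} Old slopes are orthogonal to $e$, so $\widehat\ell(y_{\rm new})=\widehat\ell(\bar y)\le h$. Old points are also orthogonal to $e$. So \eqref{eq:raised}, (I1) and (I2) give
\[
\ell_{\rm new}(y_i)\le(1-\lambda)\widehat\ell(y_i)+\lambda P_{\tau,s}(y_i)\le h_i .
\]

\emph{Condition (I2).} By Lemma~\ref{lem:envelope}(d), each old point satisfies
\[
P_{\tau',s'}(y_i)=F(y_i+\sqrt\lambda\,\delta e)\le P_{\tau,s}(y_i)\le h_i,
\]
and the new point satisfies
\[
P_{\tau',s'}(y_{\rm new})=F(\bar y+\sqrt\lambda\,\zeta e)\le F(\bar y+\zeta e)\le h .
\]

\emph{Condition (I3).} The excess of an old cut is unchanged. By \eqref{eq:raised}, the new cut has $\exc_{s'}(\ell_{\rm new})\le\lambda a\delta-\lambda a\delta=0$.
\end{proof}

In the last round, Bob no longer needs (I2).

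\begin{lemma}\label{lem:last}
Suppose (I1) holds and Alice queries $x$. There is a convex combination $A_0$ of existing cuts, with slope $p$, that has the following property. For every $a\ge0$ with $a^2\le\min_i\{h_i-A_0(y_i)\}$, Bob has a response that preserves (I1), with gradient $p+ae$ and cut $A_0+a^2+a\ip{e,\cdot}$.
\end{lemma}

\begin{proof}
Let $\bar y\in U$ minimize $\widehat\ell(y)+\frac12\norm{y-x}^2$. Some convex combination $A_0$ of the cuts active at $\bar y$ has slope $p=x-\bar y$. Bob returns $g=p+ae$ and $h=\widehat\ell(\bar y)$. The new cut is as stated, and it is at most $h_i$ at each old $y_i$. The old cuts are at most $h$ at the new point $\bar y-ae$.
\end{proof}

\begin{proposition}\label{prop:game}
Let $\tau_m>\dots>\tau_1\ge1$, with each pair $(\tau_k,\tau_{k-1})$ valid. Suppose that, for some $T>0$,
\begin{equation}\label{eq:hyp}
\tau_m\,w(r)\le T\,\big(V(\cH,\phi;T)-r\big)\qquad(0\le r\le\gamma^2).
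\end{equation}
Then for every deterministic method there is an $f\in\cF(\cH,\phi)$ on which all $m$ new gradients have norm at least $\gamma$. Moreover, there is an $s\in E^\perp$ with $\norm s\le\tau_m$ such that $u+s$ minimizes $f$, with value $\phi$, for every $u\in E$ with $\ell(u)=\phi$.
\end{proposition}

\begin{proof}
We first show that $\cH$ is $(\tau_m,0)$-protected. Only (I2) needs proof. Write $V=V(\cH,\phi;T)$. By \eqref{eq:hyp}, $q_{\tau_m}(v)\le TV+\norm v^2/(4T)$. By minimax duality and the definition of $V$,
\[
\min_{u\in E}\Big\{\ell(u)+\frac{\norm{y_i-u}^2}{4T}\Big\}
=\max_\pi\big\{\bar\ell(y_i)-T\norm{\bar g}^2\big\}\le h_i-TV .
\]
Hence $P_{\tau_m,0}(y_i)\le h_i$ for every $i$.

Bob uses Proposition~\ref{prop:round} in the first $m-1$ rounds. The records are then $(\tau_1,s)$-protected, so all gradients so far have norm at least $\gamma$. The displacements are orthogonal, so $\norm s^2\le\tau_m^2-\tau_1^2$.

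In the last round he uses Lemma~\ref{lem:last}. Note that $\exc_s(A_0)\le0$. If $\norm p\ge\gamma$, he takes $a=0$. Otherwise he takes $a^2=\tau_1w(\norm p^2)$. This is allowed, since $A_0+a^2\le P_{\tau_1,s}$ by Lemma~\ref{lem:envelope}(b). In both cases $\norm p^2+a^2\ge\gamma^2$, by Lemma~\ref{lem:profile}. Replacing $s$ by $s-ae$ preserves (I3), and adds $a^2\le\tau_1^2$ to $\norm s^2$.

Take $f$ from Lemma~\ref{lem:interp}, applied to all the records. The method is deterministic, so it produces the same queries on $f$. If $u\in E$ and $\ell(u)=\phi$, then (I3) shows that all cuts are at most $\phi$ at $u+s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume $V_{m'}>0$. Put $K=\theta_{m'}^2/\theta_m^2\ge1$ and rescale so that $V_{m'}=\frac34+\frac1{4K^2}$. Take $c=1$, $\tau_k=\theta_k^2$ and $T=\theta_{m'}^2$. From \eqref{eq:wone},
\[
w(r)=\min_{z\ge1}\Big\{z\big(\tfrac34-r\big)+\frac1{4z}\Big\}\le K\big(\tfrac34-r\big)+\frac1{4K}=K(V_{m'}-r),
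\]
which is \eqref{eq:hyp}. Lemma~\ref{lem:valid} and Proposition~\ref{prop:game} give
\[
\Val_m\ge\frac34=\frac{V_{m'}}{1+1/(3K^2)}.
\]
This proves \eqref{eq:augment}, and $m'=m$ gives the factor $\frac34$. For later use, the shift in the original scale satisfies
\begin{equation}\label{eq:shift}
\norm s^2\le\tfrac43\,\theta_m^4\,V_{m'}(\cH,\phi).
\end{equation}

For $m=1$, write $A_0=\sum_j\pi_j\ell_j$ in Lemma~\ref{lem:last} and take the largest allowed $a$. The squared gradient norm is then $\norm{\bar g}^2+\min_i\sum_j\pi_jQ_{i,j}\ge V_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take $c=\frac23$, and choose $K>1$ with $\beta K<\frac{29}{36}$. By Lemma~\ref{lem:valid}, there is a $k_0$, depending only on $K$, such that the consecutive pairs of $\tau_k=K\theta_{k+k_0}^2$ are valid. From \eqref{eq:V},
\[
V(\cH,\phi;\tau_m)\ge(\theta_m^2/\tau_m)V_m .
\]
We may assume $V_m>0$ and rescale so that the left side is $1$. Then \eqref{eq:hyp} holds with $T=\tau_m$, by Lemma~\ref{lem:profile}. Hence
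\[
\Val_m\ge\frac{29}{36}\cdot\frac{\theta_m^2}{K\theta_{m+k_0}^2}\,V_m .
\]
The claim follows because $\theta_m/\theta_{m+k_0}\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
By Lemma~\ref{lem:start}, every first response leads to $V_N\le2\Delta/\tilde\theta_N^2$, and some consistent first response gives equality. Apply Theorem~\ref{thm:main} with $n=1$ and $m=N$.
\end{proof}

\begin{remark}
These lower bounds also hold when Alice is told that $f_\star=\phi$ exactly, apart from the separate equality claim for $m=1$. Indeed, if some consistent function has minimum $\phi$, then by \eqref{eq:star} the projection $u$ of its minimizer onto $E$ has $\ell(u)=\phi$. The function in Proposition~\ref{prop:game} then has minimum $\phi$ as well.
\end{remark}

\section{Methods that use no floor}\label{sec:unknown}

The step in Lemma~\ref{lem:step} depends on the certificate but not on $\phi$. A certificate therefore gives a guarantee for all floors at once. Write $h_{\min}=\min_ih_i$. By Lemma~\ref{lem:interp}, the floors consistent with $\cH$ are exactly those with $\phi\le h_{\min}$.

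\subsection{The normalized game}

Let $\Delta_0=f_0-h_{\min}$, which is at least $\frac12\norm{g_0}^2>0$. For $D\ge0$,
\begin{equation}\label{eq:affine}
\Gamma_m(i,\pi;h_{\min}-D)=\Gamma_m(i,\pi;h_{\min})+\pi_\star D/\theta_m^2 .
\end{equation}
With $L$ normalized to $1$, define
\begin{equation}\label{eq:W}
W_m(\cH)=\min_{i,\pi}\ \sup_{\phi\le h_{\min}}\frac{\Gamma_m(i,\pi;\phi)}{f_0-\phi}
=\min_{i,\pi}\ \max\Big\{\frac{\Gamma_m(i,\pi;h_{\min})}{\Delta_0},\frac{\pi_\star}{\theta_m^2}\Big\}.
\end{equation}
This is again the minimum of $n$ convex programs. The variant in Theorem~\ref{thm:normalized} uses a certificate attaining $W_k$ in step~1 of Algorithm~\ref{alg:main}.

\begin{proof}[Proof of Theorem~\ref{thm:normalized}]
Lemma~\ref{lem:step}(a) holds for all $\phi$, and $h_{\min}$ can only decrease. So the bound never increases. Lemma~\ref{lem:step}(b) with $\phi=f_\star$ gives the guarantee, and Lemma~\ref{lem:start} gives the claim for $n=1$.

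For the lower bound, let $\phi=h_{\min}-\Delta_0$, and let $(i,\pi)$ attain $V_m(\cH,\phi)$. Both terms in \eqref{eq:affine} are nonnegative, so $V_m(\cH,\phi)\ge\Delta_0W_m(\cH)$. Every $f\in\cF(\cH,\phi)$ has $f_0-f_\star\le2\Delta_0$. By Theorem~\ref{thm:main}(b), the worst-case ratio of every deterministic method is at least
\[
\frac{\frac34V_m(\cH,\phi)}{2\Delta_0}\ge\frac38W_m(\cH).\qedhere
\]
\end{proof}

\subsection{All floors and all radii at once}

As a function of $\phi\le h_{\min}$, the number $V_M(\cH,\phi)$ is Lipschitz and nonincreasing, and it vanishes at $h_{\min}$. Define
\[
\phi_M=\inf\{\phi\le h_{\min}:V_M(\cH,\phi)\le\varepsilon^2\}.
\]
If $\phi_M$ is finite, then $V_M(\cH,\phi_M)=\varepsilon^2$, and we select a certificate that attains this value. If $\phi_M=-\infty$, we select a limit point of optimal certificates as $\phi\to-\infty$. It has $\pi_\star=0$ and value at most $\varepsilon^2$.

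The method of Theorem~\ref{thm:universal} runs the following two phases for $M=1,2,4,\dots$, always from the original history. It stops as soon as it sees a gradient of norm at most $\varepsilon$.
\begin{enumerate}
\item[A.] Take $M$ steps of Lemma~\ref{lem:step}, starting from the selected certificate and using the inherited certificate each time.
\item[B.] Suppose $\phi_M$ is finite and $S=\{u:\ell_j(u)\le\phi_M\text{ for }0\le j<n\}$ is nonempty. Let $u$ be the projection of $x_0$ onto $S$. Run $M$ steps of the Optimized Gradient Method (OGM) from $u$, followed by $M$ steps of OGM-G.
\end{enumerate}
After $M$ steps from $u$, OGM has objective gap at most $\norm{u-x_\star}^2/(2\tilde\theta_M^2)$ \cite{KF16}. By \eqref{eq:ogmg} and \eqref{eq:thetafacts}, phase B ends with gradient norm at most
\begin{equation}\label{eq:phaseB}
\frac{\norm{u-x_\star}}{\tilde\theta_M^2}\le\frac{\norm{u-x_\star}}{2\theta_M^2}.
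\end{equation}
The two phases together use at most $3M+1\le4M$ queries.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $M$ be the first power of two with $M\ge2m(3\eta)^{-1/4}$. Then $M\ge m$, and \eqref{eq:thetafacts} gives $\theta_m^4/(3\theta_M^4)\le\eta$. The stages up to $M$ use at most $8M\le25\eta^{-1/4}m$ queries. We show that stage $M$ succeeds.

Fix $f\in\cF(\cH,\phi,R)$, with a minimizer satisfying $\norm{x_\star}\le R$. If $f_\star\ge\phi_M$, the selected certificate has value at most $\varepsilon^2$ at the floor $f_\star$. Phase A then succeeds by Lemma~\ref{lem:step}.

Otherwise $\phi\le f_\star<\phi_M$. By \eqref{eq:star}, $x_\star\in S$. The projection $u$ of $x_0=0$ onto $S$ lies in $E$ and satisfies
\[
\norm{x_\star-u}^2\le R^2-\norm u^2 .
\]
Suppose that $R^2-\norm u^2\ge\frac43\theta_m^4\varepsilon^2$. Use the adversary from the proof of Theorem~\ref{thm:main}(b), with floor $\phi_M$ and $m'=M$. Against any deterministic method with $m$ points, it forces a squared gradient norm of at least $\varepsilon^2/(1+\eta)$. The resulting function has minimum $\phi_M>\phi$, attained at $u+s$. By \eqref{eq:shift},
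\[
\norm{u+s}^2=\norm u^2+\norm s^2\le R^2 .
\]
So this function lies in $\cF(\cH,\phi,R)$, which contradicts the hypothesis on $\Val_m(\cH,\phi,R)$.

Therefore $\norm{x_\star-u}^2<\frac43\theta_m^4\varepsilon^2$, and phase B succeeds by \eqref{eq:phaseB}.
\end{proof}

\section{Conclusion and discussion}

For deterministic methods in high dimension, the difficulty of making the gradient small after any history is captured by \eqref{eq:V}, up to a factor $4/3$. To this accuracy, a plan needs only one past point and one aggregate cut, although finding them uses the whole history. Following the best such plan gives a nearly subgame perfect version of OGM-G.

The exact value for $m\ge2$ is not determined here. Theorem~\ref{thm:main}(c) shows that $3/4$ is not the best constant for large $m$, and we do not claim that $29/36$ is. Our adversary uses one shift $s$ for all past points, and separate shifts may give a better constant. We have not studied randomized methods or the numerical behavior of Algorithm~\ref{alg:main}.

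\appendix
\section{Deferred proofs}\label{app}

Write $z(r)=w(r)/c$ and $\varrho(r)=\rho(z(r))$. Differentiating \eqref{eq:w} gives
\begin{equation}\label{eq:wprime}
w'(r)=-1/\varrho(r)\qquad(0\le r<\gamma^2).
\end{equation}
Where $z\le1$, the function $\varrho$ is nonincreasing. Where $z>1$, which happens only for $c=\frac23$, we have $\varrho\ge\frac34$ and
\begin{equation}\label{eq:rhoprime}
\varrho'(r)=\frac{2(z-1)}{c\,\varrho}\le\frac4{3c}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Since $\rho\le1$, the function $w(r)+r$ is nonincreasing. It equals $1$ at $r=0$ and $\gamma^2$ at $r=\gamma^2$, which gives the first claim. Since $\rho(z)\le2z$, we have $(w^2)'=-2cz/\rho(z)\le-c$, which gives the second.

The function $\sigma\mapsto w(\sigma^2)$ is strictly decreasing on $[0,\gamma]$, with derivative $-2\sigma/\varrho(\sigma^2)$. For the third claim it therefore suffices to show that $r/\varrho(r)^2$ is strictly increasing. This is clear where $z\le1$. Where $z>1$, by \eqref{eq:rhoprime} its derivative has the sign of $c\varrho^2-4r(z-1)$. There $r=c\int_z^{3/2}\rho\le c(\frac32-z)$, and so
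\[
4r(z-1)\le4c\big(\tfrac32-z\big)(z-1)\le\frac c4<\frac{9c}{16}\le c\varrho^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Write $\theta=\theta_k>1$, $\tau=K\theta^2$ and $\tau'=K(\theta^2-\theta)$, with $K=1$ in the case $c=1$. The case $r=\gamma^2$ is trivial, so let $r<\gamma^2$. Put
\[
\nu=\frac1{2\theta-1},\qquad \mu=\min\{w(r),c\},\qquad \xi=\frac{w(r)}\mu\in[1,1/c],\qquad v=\frac t{\sqrt\mu}.
\]
Since $\tau^2-\tau'^2=K^2\theta^2/\nu$ and $1/\theta=2\nu/(1+\nu)$, the definitions \eqref{eq:adelta} give
\[
\frac a\delta=\frac{\nu\xi}K,\qquad \frac{\tau'}\tau=\frac{1-\nu}{1+\nu},\qquad \frac{t\delta}{\tau\mu}=\frac{2\sqrt\nu\,v}{1+\nu}.
\]
Also $(a-t)(\delta-a)=(\tau w(r)-t\delta)(1-a/\delta)$.

Let $J$ be any upper bound for $\varrho$ on $[r,r+t^2]$. By \eqref{eq:wprime}, $w(r+t^2)\le\mu(\xi-v^2/J)$. Subtract the left side of \eqref{eq:valid} from the right side and multiply by $(1+\nu)/(\tau\mu)$. The result is at least
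\begin{align*}
\Xi&=\Big(1-\frac{\nu\xi}K\Big)\big((1+\nu)\xi-2\sqrt\nu\,v\big)-(1-\nu)\Big(\xi-\frac{v^2}J\Big)\\
&=\nu\xi\Big(2-\frac{(1+\nu)\xi}K\Big)-2\sqrt\nu\Big(1-\frac{\nu\xi}K\Big)v+\frac{1-\nu}J\,v^2 .
\end{align*}

Suppose $c=K=1$. Then $\xi=1$ and $a/\delta=\nu<1$. Taking $J=1$ gives $\Xi=(1-\nu)(\sqrt\nu-v)^2\ge0$.

Now suppose $c=\frac23$ and $K>1$. Take $k$ large enough that $\nu\le\frac14$. Then $a\le\delta$, and the first term in the last expression for $\Xi$ is nonnegative.

If $v^2\ge16\nu$, take $J=1$. Then $(1-\nu)v^2\ge2\sqrt\nu\,v$, so $\Xi\ge0$.

If $v^2<16\nu$, then $t^2\le16\nu c$. We have $\varrho(r)\le\xi(2-\xi)$, so by \eqref{eq:rhoprime} we may take $J=\xi(2-\xi)+22\nu$. Replace the factor $1-\nu\xi/K$ by $1$ and minimize over $v$. This gives
\[
\frac\Xi\nu\ge\xi\Big(2-\frac{(1+\nu)\xi}K\Big)-\frac{\xi(2-\xi)+22\nu}{1-\nu}.
\]
As $\nu\to0$, the right side tends to $\xi^2(1-1/K)>0$, uniformly in $\xi\in[1,\frac32]$. Hence $\Xi\ge0$ for all sufficiently large $k$.
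\end{proof}

\end{document}
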